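# One Kernel, One Inequality: A Short Proof and a Correction of the Doksum–Schafer Bandwidth Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the limiting efficacy of the least squares slope on a window of half-width $h$, when the regression function is constant except for a bump of half-width $\theta\le h$ with the same center. Doksum and Schafer expanded this efficacy for small $h$ and concluded that $h=\theta$ is the best choice. We give a short proof of a corrected form of their theorem, for a design density that is positive and smooth at the center. The expansions, with a sharper remainder, come from integrating one pointwise formula. Optimality comes from one inequality between the mean of the covariate in the window and its root sum of squares. If the bump has a nonzero first moment and $\theta$ is small, $h=\theta$ is the exact and unique maximizer among all $h\ge\theta$. The original statement also contains order bounds, and an optimality claim for bumps with zero first moment, that are false without further conditions. We prove them under added conditions and show by examples that these cannot be dropped.

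## 1 Introduction. Local Slopes and Shrinking Bumps

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ satisfying

$$Y=\alpha+g(X)+\epsilon,\qquad g(x)\equiv\gamma\,W\!\left(\frac{x-x_0}{\theta}\right).\tag{1}$$

Here $\mathrm E(\epsilon\mid X)=0$ and $\mathrm{Var}(\epsilon\mid X)=\sigma^2>0$. The function $W$ is integrable and vanishes outside $[-1,1]$, and $\gamma\neq0$ may depend on $\theta$. We write $f$ for the density of $X$ and

$$m_j\equiv\int_{-1}^1s^jW(s)\,ds.$$

To detect the bump, fit a line to the observations with $|X_i-x_0|\le h$ and test whether its slope is zero. The efficacy $\mathrm{EFF}_h$ of the fitted slope is its mean under (1) divided by its null standard deviation, both given the covariates. Let $P_h$ be the probability of the window, and let $\mathrm E_h$, $\mathrm{Var}_h$ and $\mathrm{Cov}_h$ be conditional on $X$ falling in it. The criterion for choosing $h$ is the absolute value of

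$$\tau_h\equiv\lim_{n\to\infty}n^{-1/2}\,\mathrm{EFF}_h=\sigma^{-1}\,\mathrm{Cov}_h(X,Y)\,\{P_h/\mathrm{Var}_h(X)\}^{1/2},\tag{2}$$

where $h$, $\theta$ and $\gamma$ are held fixed in the limit. The Appendix recalls why (2) holds.

The main result of Doksum and Schafer (2005), their Theorem 2.1, expands $\mathrm{Cov}_h(X,Y)$ and $\tau_h$ as $h\to0$ with $\theta\le h$, and asserts that $h=\theta$ maximizes $|\tau_h|$. Their proof uses a change of variables formula and three appendix lemmas: a third order expansion of antiderivatives, rules for expanding quotients, and five expansions of window moments. It then maximizes the term taken to be dominant.

The proof given here needs none of these lemmas. Both moments in (2) are integrals of the kernel $(x-\mathrm E_hX)f(x)$, so we expand that kernel once and integrate. For the maximization we observe that, once the window covers the bump, enlarging it affects the signal only through $\mathrm E_hX$. This mean moves too slowly to offset the added noise. The argument compares the efficacies themselves, which a dominant term calculation cannot do when $h/\theta$ is close to one.

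**Remark 1.1: What is corrected.** The original theorem cannot be proved word for word, because parts of it are false. Theorem 2.1 below differs from it in three ways.

(a) The expansion of $\tau_h$ has a factor $\sqrt{3/2}$. This factor is missing from their Equation (4), though present in their Corollary 2.1.

(b) The two order bounds for $\tau_h$ are stated with a restriction on $h$ when $m_0\ne0$.

(c) When $m_1=0$, optimality of $h=\theta$ is stated under the conditions $m_0=0$ and $f'(x_0)m_2\neq0$.

Section 3 shows that none of these conditions can be omitted. In other respects the theorem below is stronger. It has a smaller remainder and a unique maximizer, and it does not need their assumption $m_2\ne0$ when $m_1\neq0$.

**Remark 1.2: Earlier work.** The model, the criterion and the leading terms of the expansions are due to Doksum and Schafer (2005). Our comments refer to their manuscript of October 13, 2005. Schafer and Doksum (2009, Theorems 1 and 2 of the arXiv version) give multivariate versions of the case $m_1m_2\neq0$. We know of no other treatment of the theorem. Working with the weight function of a local fit is the familiar equivalent kernel viewpoint; see Fan and Gijbels (1996, Chapter 3). Identity (9) below is implicit in Equation (3) of Doksum and Schafer. What appears to be new is inequality (8) and its use in the maximization.

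## 2 Maximizing the Limiting Efficacy

From now on take $x_0=0$. We assume that

$$f(x)=f_0+f_1x+O(x^2)\quad\text{as }x\to0,\qquad f_0>0.\tag{3}$$

The hypothesis of Doksum and Schafer, that $f(0)>0$ and $f''$ is bounded and continuous at zero, gives (3) with $f_0=f(0)$ and $f_1=f'(0)$.

Put $e_h\equiv\mathrm E_hX$ and $k_h(x)\equiv(x-e_h)f(x)$. This kernel integrates to zero over $[-h,h]$, so

$$S_h\equiv P_h\mathrm{Cov}_h(X,Y)=\int_{-h}^hg\,k_h,\qquad R_h^2\equiv P_h\mathrm{Var}_h(X)=\int_{-h}^hx\,k_h,\qquad \tau_h=\frac{S_h}{\sigma R_h}.$$

### 2.1 Symmetric Windows

Define

$$Q\equiv f_0m_1\theta+f_1\left(m_2\theta^2-\tfrac13m_0h^2\right).$$

**Theorem 2.1:** Assume (1) and (3). There is a $\delta>0$, depending only on $f$, such that the following hold for $0<\theta\le h\le\delta$. The implied constants do not depend on $h$, $\theta$, $\gamma$ or $\sigma$.

(a) For every $W$,

$$\mathrm{Cov}_h(X,Y)=\frac{\gamma\theta}{2hf_0}\{Q+O(h^3)\},\qquad \tau_h=\sqrt{\frac{3}{2f_0}}\;\frac{\gamma\theta}{\sigma h^{3/2}}\{Q+O(h^3)\}.$$

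(b) Let $m_1\ne0$. For all sufficiently small $\theta$, the unique maximizer of $|\tau_h|$ on $[\theta,\delta]$ is $h=\theta$. If $m_0=0$ or $h^2=O(\theta)$, then $\tau_h=O(\sigma^{-1}|\gamma|\theta^2h^{-3/2})$.

(c) Let $m_1=0$. If $m_0=0$ and $f_1m_2\ne0$, then for all sufficiently small $\theta$ the unique maximizer on $[\theta,\delta]$ is again $h=\theta$. If $m_0=0$ or $h=O(\theta)$, then $\tau_h=O(\sigma^{-1}|\gamma|\theta^3h^{-3/2})$.

**Proof:**

*Part (a):* Integrating (3) against $1$ and $x$ gives $P_h=2f_0h\{1+O(h^2)\}$ and $P_he_h=\frac23f_1h^3+O(h^4)$. Thus $f_0e_h=\frac13f_1h^2+O(h^3)$, and uniformly for $|x|\le h$,

$$k_h(x)=f_0x+f_1\left(x^2-\tfrac13h^2\right)+O(h^3).\tag{4}$$

Integrate (4) against $g$, putting $x=\theta s$, and then against $x$:

$$S_h=\gamma\theta\{Q+O(h^3)\},\qquad R_h^2=\tfrac23f_0h^3\{1+O(h^2)\}.\tag{5}$$

Since $Q=O(h)$, dividing $S_h$ by $P_h$ and by $\sigma R_h$ gives (a).

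*Parts (b) and (c), the maximizer:* Take $\delta$ so small that $f\ge f_0/2$ on $[-\delta,\delta]$. Let $\theta<h\le\delta$ and $T\equiv\{x:\theta<|x|\le h\}$, and note that $\int_Tx\,dx=0$. Because $k_\theta$ integrates to zero over $[-\theta,\theta]$,

$$P_h(e_h-e_\theta)=\int_T(x-e_\theta)f=\int_T\{f_0x+O(h^2)\}\,dx=O\big(h^2(h-\theta)\big).\tag{6}$$

Because $R_\theta^2=\min_c\int_{-\theta}^\theta(x-c)^2f$,

$$R_h^2-R_\theta^2\ge\int_T(x-e_h)^2f\ge\frac{f_0}2\int_Tx^2\,dx\ge\frac{f_0}3h^2(h-\theta).\tag{7}$$

Hence $|e_h-e_\theta|/(R_h-R_\theta)=O(R_h/P_h)=O(h^{1/2})$. After decreasing $\delta$ we have

$$|e_h-e_\theta|\le R_h-R_\theta.\tag{8}$$

Both windows contain the bump, so

$$S_h=S_\theta-b\,(e_h-e_\theta),\qquad b\equiv\int gf=\gamma\theta\{f_0m_0+f_1m_1\theta+O(\theta^2)\}.\tag{9}$$

Let $t\equiv|S_\theta|/R_\theta$. If $t>|b|$, then (8) and (9) give

$$|S_h|\le tR_\theta+|b|(R_h-R_\theta)<tR_h,\tag{10}$$

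which says that $|\tau_h|<|\tau_\theta|$.

It remains to compare $t$ with $b$, using (5) at $h=\theta$. In (b), $t$ has exact order $|\gamma|\theta^{1/2}$ while $b=O(|\gamma|\theta)$. In (c), with $m_0=0$ and $f_1m_2\neq0$, $t$ has exact order $|\gamma|\theta^{3/2}$ while $b=O(|\gamma|\theta^3)$. In both cases $b/t\to0$ as $\theta\to0$.

*Parts (b) and (c), the order bounds:* Under the restrictions on $h$, these follow from (a), since $Q+O(h^3)=f_0m_1\theta+O(h^2)$. If instead $m_0=0$, then $S_\theta$ and $b$ are both $O(|\gamma|\theta^2)$, and both are $O(|\gamma|\theta^3)$ when also $m_1=0$. By (9) the same holds for $S_h$, and we divide by $\sigma R_h$. $\Box$

The theorem concerns small bandwidths, but the same comparison also excludes large ones.

**Corollary 2.1:** Assume (1) and (3), and suppose that either $m_1\ne0$, or $m_0=m_1=0$ and $f_1m_2\neq0$. For all sufficiently small $\theta$, we have $|\tau_h|<|\tau_\theta|$ for every $h>\theta$. In particular, any maximizer of $|\tau_h|$ over $(0,\infty)$ is at most $\theta$.

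**Proof:** Let $\theta\le\delta/2$ and $h>\delta$. Then

$$R_h^2\ge\frac{f_0}2\int_{-\delta}^\delta(x-e_h)^2dx\ge f_0\delta e_h^2.$$

Since $R_h$ is nondecreasing in $h$, we also have

$$|e_\theta|\le\delta\le\delta R_h/R_\delta\qquad\text{and}\qquad R_h-R_\theta\ge(1-R_{\delta/2}/R_\delta)R_h,$$

where $R_{\delta/2}<R_\delta$ by (7). With (8), these bounds give $|e_h-e_\theta|\le L(R_h-R_\theta)$ for all $h>\theta$, where $L$ depends only on $f$. As $b/t\to0$, (10) applies with $L|b|$ in place of $|b|$. $\Box$

### 2.2 Shifted Windows

Doksum and Schafer also treat the windows $I\equiv[-(1-\lambda)h,(1+\lambda)h]$ with $|\lambda|\le1$. The expansions in their Theorem 2.2 follow from the same kernel. We add a subscript $\lambda$ for quantities computed on $I$, and put $m_j^*\equiv\int_{\{s:\,\theta s\in I\}}s^jW(s)\,ds$.

**Proposition 2.1:** Assume (1) and (3), and let $Q^*\equiv m_1^*\theta-m_0^*\lambda h$. As $h\to0$, uniformly for $\theta\le h$ and $|\lambda|\le1$,

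$$\mathrm{Cov}_{h,\lambda}(X,Y)=\frac{\gamma\theta}{2h}\{Q^*+O(h^2)\},\qquad\tau_{h,\lambda}=\sqrt{\frac{3f_0}2}\;\frac{\gamma\theta}{\sigma h^{3/2}}\{Q^*+O(h^2)\}.$$

**Proof:** On $I$ we have $f=f_0+O(h)$. So $P_{h,\lambda}=2f_0h\{1+O(h)\}$, $e_{h,\lambda}=\lambda h+O(h^2)$, and the kernel is $f_0(x-\lambda h)+O(h^2)$. Integrating it against $g$ and against $x-\lambda h$ gives

$$S_{h,\lambda}=\gamma\theta f_0\{Q^*+O(h^2)\},\qquad R^2_{h,\lambda}=\tfrac23f_0h^3\{1+O(h)\}.$$

Now divide, using $Q^*=O(h)$. $\Box$

**Remark 2.1:** Their Theorem 2.2 further asserts that $h=2\theta$ is best among $h\ge2\theta$. For fixed $\lambda$ this can fail. If $\lambda=1/4$ and $m_1=m_0/2\ne0$, then $Q^*=m_0(2\theta-h)/4$ for $h\ge2\theta$, so $\tau_{2\theta,\lambda}/\tau_{4\theta,\lambda}\to0$ as $\theta\to0$.

## 3 Examples

This section shows why the conditions listed in Remark 1.1 are needed.

### 3.1 A Sloped Design and a Bump with Nonzero Area

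Take $f(x)=(1+x)/2$ and $W(s)=(1-s^2)^2$, both on $[-1,1]$. Then $m_0=16/15$, $m_1=0$ and $m_2=16/105$, so the hypotheses of part (c) of the original theorem hold. For $\theta\le h\le1$, direct integration gives

$$P_h=h,\qquad e_h=\frac{h^2}3,\qquad R_h^2=\frac{h^3(3-h^2)}9,\qquad S_h=\frac{8\gamma\theta}{15}\left(\frac{\theta^2}7-\frac{h^2}3\right).$$

Therefore

$$|\tau_h|=\frac{8|\gamma|\theta}{15\sigma}\cdot\frac{h^{1/2}-\frac37\theta^2h^{-3/2}}{(3-h^2)^{1/2}}.$$

This is strictly increasing on $[\theta,1]$, so $h=\theta$ is the *worst* bandwidth in that range. As the window widens, its mean moves away from the bump and the bump gains leverage on the slope. The same effect occurs whenever $f_1m_0\ne0$.

**Proposition 3.1:** Assume (1), (3) and $f_1m_0\neq0$, and let $h\to0$.

(a) If $h^2/\theta\to\infty$, the order bound in Theorem 2.1(b) fails.

(b) If $m_1=0$ and $h/\theta\to\infty$, the order bound in Theorem 2.1(c) fails, and $\tau_\theta/\tau_h\to0$.

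**Proof:** In both cases $Q+O(h^3)\sim-f_1m_0h^2/3$, so $|\tau_h|$ has exact order $\sigma^{-1}|\gamma|\theta h^{1/2}$. This exceeds the two bounds by the factors $h^2/\theta$ and $h^2/\theta^2$, respectively. When $m_1=0$ we also have $\tau_\theta=O(\sigma^{-1}|\gamma|\theta^{3/2})$, so $\tau_\theta/\tau_h=O((\theta/h)^{1/2})$. $\Box$

### 3.2 Cases Where the Leading Term Vanishes

When $m_1=0$, Theorem 2.1(c) and Proposition 3.1(b) decide whether $h=\theta$ is optimal for small $\theta$, unless $f_1=0$ or $m_0=m_2=0$. These are exactly the cases in which $Q$ vanishes identically, and then either outcome is possible.

If $f$ is even, then $e_h=0$ and $S_h=S_\theta$ for $h\ge\theta$. Since $R_h$ is nondecreasing, $h=\theta$ is a maximizer for every $W$.

For the opposite outcome, let $W$ be smooth and even. Its moments $m_0$, $m_2$ and $m_4$ can be prescribed freely, since $1$, $s^2$ and $s^4$ are linearly independent. Consider the following densities on $[-1,1]$.

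(i) $f(x)\propto1+x+x^4$, with $m_0=m_2=0$ and $m_4\ne0$. Here $f_1\neq0$ and $e_h\sim h^2/3$.

(ii) $f(x)\propto1+x^2+x^3$, with $m_0=m_4=0$ and $m_2\neq0$. Here $f_1=0$ and $e_h\sim h^4/5$.

In both cases $\int xgf=0$ and $b\neq0$, so $|\tau_h|=|b\,e_h|/(\sigma R_h)$ for $h\ge\theta$. By (5), as $\theta\to0$ the ratio $|\tau_{4\theta}/\tau_\theta|$ tends to $2$ in (i) and to $32$ in (ii). Thus, even when $m_0=0$, neither $m_2\neq0$ nor $f_1\ne0$ can be removed from the optimality claim in Theorem 2.1(c).

## 4 Appendix

For completeness we derive the standard formula (2), which is also the starting point of Doksum and Schafer.

**Lemma 4.1:** In model (1), fix $h$, $\theta$ and $\gamma$, and suppose that $P_h>0$ and $\mathrm E|g(X)|<\infty$. (Under (3), both hold when $\theta$ is small.) Then (2) holds almost surely.

**Proof:** Let sums run over the observations in the window, and let $\bar X$ be the mean of their covariates. Put

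$$U_n\equiv\sum(X_i-\bar X)\,g(X_i),\qquad V_n\equiv\sum(X_i-\bar X)^2.$$

Given the covariates, the fitted slope has mean $U_n/V_n$ and null variance $\sigma^2/V_n$. Hence

$$n^{-1/2}\mathrm{EFF}_h=\frac{U_n/n}{\sigma(V_n/n)^{1/2}}.$$

By the strong law of large numbers, $U_n/n\to P_h\mathrm{Cov}_h(X,g(X))$ and $V_n/n\to P_h\mathrm{Var}_h(X)>0$. Finally, $\mathrm{Cov}_h(X,g(X))=\mathrm{Cov}_h(X,Y)$ because $\mathrm E(\epsilon\mid X)=0$. $\Box$

**Remark 4.1:** In stating the bump model, Doksum and Schafer describe $\epsilon$ as uncorrelated with $X$, with mean zero and variance $\sigma^2$. The conditional versions in (1) are what their calculation uses. The zero conditional mean is part of their opening definition $\epsilon=Y-\mathrm E(Y\mid X)$, and the constant conditional variance is explicit in Schafer and Doksum (2009). We use the latter only in Lemma 4.1.
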